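# Worst-Case Hardness of Bit-Erasure Decoding for Generalized Reed-Solomon Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we prove limits on how much the structure of generalized Reed-Solomon (RS) codes can simplify maximum-likelihood (ML) decoding of their binary images over the binary erasure channel (BEC). Let $q=2^m$, where $m$ is a large multiple of $2s$ for a fixed $s\ge7$, and let $M\le q^{1/(5s)}$. We exhibit $O(Mm^3)$ evaluation points with the following property. If a generalized RS code uses these points, and its dimension and redundancy are at least their number, then every solvable binary linear system with $M$ nonzero coefficients occurs as a received word of its binary image. This holds for all multipliers and all bases. The proof builds a Beneš network inside the code by a finite-field form of the Schwarz reflection principle. Two consequences follow for worst-case decoding with precomputation. First, at every rate there are RS codes, on chosen evaluation points in fields of polynomial size, whose ML decoding has the same time exponent as solving general sparse binary systems. Second, as $m$ runs through the multiples of $2s$, no sequence of full-length generalized RS codes of fixed rate has ML decoders of logarithmic depth, unless $\oplus\mathrm L$ is contained in non-uniform $\mathrm{NC}^1$.

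## I. Introduction

Symbol erasures in an RS code are corrected by interpolation, which over fields of polynomial size can be done in nearly linear time, or in logarithmic depth. When the binary image is sent over a BEC, most symbols are only partly erased, and interpolation no longer suffices. Zheng and Ma [1] proved that sub-field images of generalized RS codes with random multipliers achieve the symmetric capacity. They also gave an ML decoder for the BEC in which parallel Lagrange interpolation replaces part of the Gaussian elimination (GE). This raises a question: can the algebraic structure replace all of it? This paper gives a negative answer for infinitely many field sizes, in the sense that an ML decoder for one fixed code already solves arbitrary linear systems.

Algorithms for partly erased RS symbols go back at least to Moon and Budge [2], and the problem is also studied in the recent paper [3]. For binary length $N$, general methods give time $N^{2+o(1)}$ [4] or depth $O(\log^2N)$ [5], [6]. We know of no earlier hardness result for this problem. The NP-hardness theorem of Guruswami and Vardy [7] concerns errors rather than erasures.

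The closest structural results concern shortening and puncturing. By these operations, every binary linear code can be obtained from some member of any asymptotically good binary sequence [8], and also from some cyclic code [9]. Neither statement gives a polynomial bound on the length. It is also easy to write an arbitrary matrix into the multipliers of a generalized RS code over an exponentially large field. Here the field has polynomial size, the code does not depend on the matrix, and the length can be nearly linear in the number of nonzero entries. The idea of proving that a structured class of linear systems is as hard as the general class follows Kyng and Zhang [10], who work over the reals.

The main contributions are as follows. In all three, $m$ is a sufficiently large multiple of $2s$ for a fixed $s\ge7$.

- **Embedding theorem:** A set of $O(Mm^3)$ evaluation points, with $M\le q^{1/(5s)}$, makes the binary image contain every linear system of size $M$, provided that the dimension and redundancy are at least the size of the set (Theorem 1). The multipliers and the basis are arbitrary, so original RS codes and codes with random multipliers are both covered.
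- **Decoding time:** For suitable evaluation sets and every $\tau\ge1$, ML decoding is possible in time $N^{\tau+o(1)}$ if and only if sparse binary systems can be solved in time $M^{\tau+o(1)}$, with precomputed tables allowed on both sides (Theorem 2). To our knowledge, no $\tau<2$ is known for the latter problem.
- **Decoding latency:** An ML decoding circuit for any full-length code of fixed rate, including every such code in the ensemble of [1], solves general dense systems in $N^{\Omega(1)}$ unknowns with one more layer of gates (Theorem 3).

These are reductions, and they concern decoders that are ML on every received word. They do not exclude fast decoders that merely have a small frame error rate.

Section II presents the system model and the embedding theorem, and Section III proves it. Section IV derives the bounds on time and latency. Section V concludes the paper.

*Notation:* We write $\mathbb F_q^*=\mathbb F_q\setminus\{0\}$. The restriction of a vector $\boldsymbol c$ to a set of positions $I$ is $\boldsymbol c_I$. The *size* of a binary matrix is its number of nonzero entries. Sparse matrices are given as lists of these entries and are assumed, without loss of generality, to have no zero row or column.

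## II. The System Model and the Embedding Theorem

### A. Generalized RS Codes

Let $q=2^m$ and let $\beta_0,\dots,\beta_{m-1}$ be any basis of $\mathbb F_q$ over $\mathbb F_2$. The digits $w[j]$ of $w\in\mathbb F_q$ are defined by $w=\sum_j w[j]\beta_j$. Every nonzero $\mathbb F_2$-linear map $\varphi:\mathbb F_q\to\mathbb F_2$ has the form

$$\varphi(w)=(\mu w)[0]\quad\text{for some }\mu\in\mathbb F_q^*. \tag{1}$$

Indeed, distinct $\mu\in\mathbb F_q$ give distinct maps, and there are only $q$ linear maps.

Given an evaluation set $P\subseteq\mathbb F_q^*$ of size $n$ and multipliers $v_x\in\mathbb F_q^*$, the generalized RS code of dimension $k$ is

$$\{(v_xu(x))_{x\in P}: u\in\mathbb F_q[x],\ \deg u<k\}.$$

Its binary image $\mathscr C$ is obtained by replacing each symbol with its digits, and has length $N=nm$. The code is an *original* RS code if all $v_x=1$, and it is *full-length* if $P=\mathbb F_q^*$. The evaluation points in [1] are the first $n$ powers of a primitive element, so the codes there with $n=2^m-1$ are full-length. The known shift vector used there does not affect erasure decoding, and we omit it.

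### B. System Model

A codeword of $\mathscr C$ is sent over a BEC. All codewords that agree with the unerased digits are equally likely, so an *ML decoder* is one that returns such a codeword whenever one exists. A decoder may depend on the code and may use tables precomputed from it.

We say that a binary matrix $\mathbf A$ is *embedded* in $\mathscr C$ by disjoint sets of positions $Z,I,J$ if $I$ is indexed by the rows of $\mathbf A$, $J$ is indexed by its columns, and the following holds. For every binary vector $\boldsymbol x$ there is exactly one $\boldsymbol c\in\mathscr C$ with $\boldsymbol c_Z=\boldsymbol 0$ and $\boldsymbol c_J=\boldsymbol x$, and this codeword satisfies

$$\boldsymbol c_I=\mathbf A\boldsymbol x. \tag{2}$$

Consider the word that equals $\boldsymbol 0$ on $Z$, equals $\boldsymbol b$ on $I$, and is erased elsewhere. The map $\boldsymbol c\mapsto\boldsymbol c_J$ is a bijection from the codewords that agree with it to the solutions of $\mathbf A\boldsymbol x=\boldsymbol b$. In particular, a system with a unique solution gives a uniquely decodable word.

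**Theorem 1.** *Fix an integer $s\ge7$. There are constants $c_0$ and $r_0$ such that the following holds for $r\ge r_0$, $m=2rs$, $q=2^m$ and $1\le M\le q^{1/(5s)}$. There is a set $P_0\subseteq\mathbb F_q^*$ with $|P_0|\le c_0Mm^3$ such that, for every generalized RS code with*

$$P\supseteq P_0,\qquad \min\{k,n-k\}\ge|P_0|, \tag{3}$$

*with any multipliers and in any basis, every binary matrix of size at most $M$ is embedded in the binary image. Given a table of $O(N)$ bits that does not depend on the matrix, the sets $Z,I,J$ can be computed in time $N(\log N)^{O(1)}$.*

## III. Proof of the Embedding Theorem

We first place every sparse matrix in one fixed network of parity checks. We then draw this network in a subfield so that each check is a mirror image of each of its variables. Next, we set some digits to zero in order to force equal values at mirror images. This step needs particular multipliers, and the last step produces them by shortening.

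Throughout, $r$ is sufficiently large, implied constants depend only on $s$, and

$$d=\lceil\log_2(2M)\rceil,\qquad h=d+3.$$

Since $M\le2^{2r/5}$, we have $2^h\le32M$ and $h\le r$.

### A. A Universal Network of Checks

The network has *nodes* $(t,\boldsymbol y)$ with level $0\le t\le h$ and $\boldsymbol y\in\mathbb F_2^h$. Each node carries a binary label $z_{t,\boldsymbol y}$. Let $\boldsymbol e_1,\dots,\boldsymbol e_h$ be the unit vectors. At each node with $t<h$ there are three *checks*, with values

$$
\begin{aligned}
\text{straight:}\quad& z_{t,\boldsymbol y}+z_{t+1,\boldsymbol y},\\
\text{cross:}\quad& z_{t,\boldsymbol y}+z_{t+1,\boldsymbol y+\boldsymbol e_{t+1}},\\
\text{triple:}\quad& z_{t,\boldsymbol y}+z_{t+1,\boldsymbol y}+z_{t+1,\boldsymbol y+\boldsymbol e_{t+1}}.
\end{aligned}
$$

The straight and cross checks are the *edges* of a butterfly graph. To *freeze* a node or a check means to require that its value be zero.

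We use the following classical fact [11, Sec. 3.2]. The Beneš network consists of two $d$-dimensional butterflies with their last levels identified. Any bijection from its $2^d$ inputs to its $2^d$ outputs is realized by node-disjoint paths that visit each level once, and these paths can be found in time $2^dd^{O(1)}$.

**Lemma 1.** *Given $\mathbf A$ of size at most $M$, one can compute in time $2^hh^{O(1)}$ a set of frozen nodes and checks, distinct unfrozen nodes indexed by the columns, and distinct unfrozen checks indexed by the rows, with the following property. Every labeling $\boldsymbol x$ of the column nodes has exactly one extension satisfying the frozen constraints, and in this extension the row checks have values $\mathbf A\boldsymbol x$.*

*Proof.* For each nonzero entry $\nu$ of $\mathbf A$, introduce an unknown $\xi_\nu$. If $\nu$ is not the last nonzero entry of its row, introduce also an unknown $\zeta_\nu$. Let $\nu'$ and $\nu''$ be the preceding nonzero entries in the column and in the row of $\nu$, respectively. Consider the linear forms

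$$\xi_\nu+\xi_{\nu'}\quad(\text{when }\nu'\text{ exists}),\qquad \zeta_\nu+\zeta_{\nu''}+\xi_\nu\quad(\text{for every }\nu), \tag{4}$$

where nonexistent terms are dropped from the second form. Call the second form an *output* if $\nu$ is last in its row. The other forms all vanish exactly when $\xi_\nu$ has a common value $x_j$ in each column $j$ and the $\zeta_\nu$ are the partial row sums. The outputs then equal $\mathbf A\boldsymbol x$.

Give the first, second and third terms, as written in (4), the colors $00$, $01$ and $10$. Each form has at most one term of each color, and each unknown occurs at most once in each color. There are at most $2M\le2^d$ unknowns and at most $2^d$ forms.

Write $\boldsymbol y=(\kappa,\boldsymbol a,\delta)\in\mathbb F_2^2\times\mathbb F_2^d\times\mathbb F_2$. Assign distinct addresses $(\boldsymbol a,0)$ to the unknowns and distinct addresses $(\boldsymbol a,1)$ to the forms. For a fixed address, abbreviate $(t,(\kappa,\boldsymbol a,\delta))$ to $(t;\kappa)$. The *tree* of the address consists of $(0;00)$, $(1;00)$, $(1;10)$ and the three *leaves* $(2;00)$, $(2;01)$, $(2;10)$. In every tree, freeze the edges of the path

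$$(1;00),\ (0;00),\ (1;10),\ (2;10).$$

In the tree of a form, the triple check at $(1;00)$ now equals the sum of the three leaves. In the tree of an unknown, freeze also the edges from $(1;00)$ to $(2;00)$ and $(2;01)$, so that all six labels are equal.

Fix a color $\kappa$. For each $\delta$, the nodes $(t,(\kappa,\boldsymbol a,\delta))$ with $2\le t\le h-1$ form a $d$-dimensional butterfly. The last levels of these two butterflies are joined by the disjoint paths

$$(h-1,(\kappa,\boldsymbol a,0)),\ (h,(\kappa,\boldsymbol a,0)),\ (h-1,(\kappa,\boldsymbol a,1)).$$

This is a Beneš network with each middle node replaced by a path. The terms of color $\kappa$ define a partial matching between unknowns and forms. Extend it to a bijection, route the bijection, and keep only the paths of the matching. These join the corresponding leaves $(2;\kappa)$ and meet the trees only at their ends. Paths of different colors are disjoint.

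Freeze the edges of all these paths. Freeze each leaf of a form that is not the end of a path, and each node outside the trees and paths. The admissible labelings now correspond bijectively to the assignments of the unknowns, and the triple check at $(1;00)$ in the tree of a form equals that form. Finally, freeze this check for every form that is not an output. The checks of the outputs are the row checks. As the node of column $j$, take $(0;00)$ in the tree of the first $\xi_\nu$ of that column. ∎

### B. Drawing the Network with Reflections

Let $F\subset E\subset\mathbb F_q$ be the subfields of sizes $2^r$ and $2^{2r}$. For $x\in E$, write $\bar x=x^{2^r}$. The set $U=\{w\in E:w\bar w=1\}$ is a cyclic group of order $2^r+1$. One may think of $F$, $E$ and $U$ as the real line, the complex plane and the unit circle.

A *motion* is a map of $E$ of the form $x\mapsto wx+c$ (*direct*) or $x\mapsto w\bar x+c$ (*indirect*), with $w\in U$ and $c\in E$. The motions form a group. Two distinct motions agree on at most $2^r$ points, since their difference is a nonzero polynomial of degree at most $2^r$.

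For $a,b\in E$ with $b\ne0$, the *reflection* with *mirror* $a+bF$ is defined by

$$\rho(a+by)=a+b\bar y,\qquad y\in E.$$

It is an indirect motion and an involution, and its fixed points are the points of the mirror.

**Lemma 2.** *There are reflections $\rho_1,\dots,\rho_s$, disjoint sets $V,C\subseteq E\setminus\{0\}$ with $|V|\le3sh2^h$, an injection from the nodes into $V$, and a bijection from the checks onto $C$, such that:*

1. *$\rho_l(V)\cap V=\emptyset$ and $\rho_l(C)\subseteq V$ for every $l$.*
2. *For each $x\in C$ there is a nonempty set $S_x\subseteq\{1,\dots,s\}$ such that the points $\rho_l(x)$, $l\in S_x$, are the nodes occurring in the check $x$, each listed once.*

*Proof.* For $a\in\{0,1\}$ and $w\in U$, put $\rho_{a,w}(x)=a+w(\bar x+a)$. The map $b\mapsto b/\bar b$ from $E\setminus\{0\}$ to $U$ has kernel $F\setminus\{0\}$ and is therefore onto. Writing $w=b/\bar b$ shows that $\rho_{a,w}$ is the reflection with mirror $a+bF$. Note that $\rho_{0,1}=\rho_{1,1}$.

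Choose $\omega\in U$ of order greater than $3h$ and of degree at least $h$ over $\mathbb F_2$. A generator of $U$ will do, since its degree is $2r$. Let $\sigma_a(x)=\omega x+a(1+\omega)$ be the rotation by $\omega$ about $a$. Then

$$\rho_{a,\omega w}\circ\rho_{a,w}=\sigma_a. \tag{5}$$

To the node $(t,\boldsymbol y)$ assign the direct motion

$$g_{t,\boldsymbol y}(x)=\omega^t\Big(x+(1+\omega)\sum_{j=1}^hy_j\omega^{-j}\Big).$$

By the choice of $\omega$, the coefficient of $x$ determines $t$, and the constant term then determines $\boldsymbol y$. So these motions are distinct. For $t<h$,

$$\sigma_a\circ g_{t,\boldsymbol y}=g_{t+1,\boldsymbol y+a\boldsymbol e_{t+1}}. \tag{6}$$

This is a version of the known description of the butterfly as a Cayley graph [12].

To each check at a node with motion $g$, assign an indirect motion $\gamma$ as follows.

| Check | Motion $\gamma$ | Reflections used | Their compositions with $\gamma$ |
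|---|---|---|---|
| triple | $\rho_{0,1}g$ | $\rho_{0,1},\ \rho_{0,\omega},\ \rho_{1,\omega}$ | $g,\ \sigma_0g,\ \sigma_1g$ |
| straight | $\rho_{0,\omega^h}g$ | $\rho_{0,\omega^h},\ \rho_{0,\omega^{h+1}}$ | $g,\ \sigma_0g$ |
| cross | $\rho_{1,\omega^{2h}}g$ | $\rho_{1,\omega^{2h}},\ \rho_{1,\omega^{2h+1}}$ | $g,\ \sigma_1g$ |

The last column follows from (5), and by (6) it lists the nodes of the check. In the three rows, the coefficient of $\bar x$ in $\gamma$ is $\omega^{-t}$, $\omega^{h-t}$ and $\omega^{2h-t}$, with $0\le t<h$. Hence $\gamma$ determines its row and then $g$, so distinct checks have distinct motions.

Let $\rho_1,\dots,\rho_7$ be the reflections in the third column, in order, and set $\rho_l=\rho_1$ for $l>7$. Let $\mathcal C$ be the set of the $3h2^h$ check motions, and define

$$\mathcal V=\{\rho_l\gamma:\gamma\in\mathcal C,\ l\le s\},\qquad \mathcal S=\mathcal V\cup\{\rho_lg:g\in\mathcal V,\ l\le s\}.$$

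The set $\mathcal V$ consists of direct motions and contains all node motions. The motions $\rho_lg$ with $g\in\mathcal V$ are indirect and include $\mathcal C$.

We have $|\mathcal S|=O(r2^{2r/5})$, so $|\mathcal S|^2\le2^r$. Thus at most $\binom{|\mathcal S|}{2}2^r\le|E|/2$ points have the same image under two members of $\mathcal S$. Choose any other point $x_0$, and place each motion $g\in\mathcal S$ at $g(x_0)$. Let $V$ and $C$ be the images of $\mathcal V$ and $\mathcal C$. Since the placement is injective on $\mathcal S$, these sets are disjoint and both properties hold.

By property 1 and disjointness, no point of $V\cup C$ lies on a mirror. In particular $0\notin V\cup C$, since $0$ lies on the mirror of $\rho_1$. ∎

### C. Enforcing the Reflection Principle

A complex polynomial that is real on a line takes conjugate values at mirror images in that line. We use the same principle in $E$, with one component of the polynomial for each reflection. Put $k_0=2|V|$.

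**Lemma 3.** *There is a set $T\subseteq E\setminus\{0\}$ of size $s(r+2)k_0$, disjoint from $V\cup C$, such that for every basis there are $\mu_x\in\mathbb F_q^*$, $x\in X=V\cup C\cup T$, with the following property. Let $W$ be the set of $f\in\mathbb F_q[x]$ of degree less than $k_0$ satisfying*

$$(\mu_xf(x))[0]=0\quad(x\in T), \tag{7}$$

$$(\mu_xf(x))[j]=0\quad(x\in V,\ 1\le j<m). \tag{8}$$

*Set $z_x=(\mu_xf(x))[0]$ for $x\in V$. Then $f\mapsto(z_x)_{x\in V}$ is a bijection from $W$ to $\mathbb F_2^V$, and*

$$(\mu_xf(x))[0]=\sum_{l\in S_x}z_{\rho_l(x)}\qquad(f\in W,\ x\in C). \tag{9}$$

*Proof.* Let $\theta_1,\dots,\theta_s$ be a basis of $\mathbb F_q$ over $E$. Write $f=\sum_l\theta_lf_l$, where $f_l\in E[x]$ has degree less than $k_0$. For $x\in E$, the values $f_l(x)$ are the coordinates of $f(x)$ in this basis. Let $a_l+b_lF$ be the mirror of $\rho_l$ and set $G_l(y)=f_l(a_l+b_ly)$.

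*The points of $T$.* Each mirror has $2^r>s(r+2)k_0$ points. We can therefore choose pairwise disjoint sets $T_l$ of $(r+2)k_0$ nonzero points on the respective mirrors. Their union $T$ avoids $V\cup C$.

For $x=a_l+b_ly\in T_l$, choose $\lambda_x$ independently and uniformly from $F\setminus\{0\}$. Let $\mathrm{Tr}$ be the trace from $F$ to $\mathbb F_2$. A nonzero $H\in F[y]$ of degree less than $k_0$ is nonzero at more than $(r+1)k_0$ of these values $y$. Hence it satisfies

$$\mathrm{Tr}(\lambda_xH(y))=0\quad\text{for all }x=a_l+b_ly\in T_l \tag{10}$$

with probability at most $2^{-(r+1)k_0}$. There are fewer than $2^{rk_0}$ such polynomials. So, except with probability $2^{-k_0}$, only $H=0$ satisfies (10). Fix such a choice for each $l$.

For $x\in T_l$, use (1) to choose $\mu_x$ representing the nonzero functional

$$\sum_i\theta_iw_i\longmapsto\mathrm{Tr}\big(\lambda_x(w_l+\bar w_l)\big),\qquad w_i\in E.$$

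Let $\bar G_l$ be obtained from $G_l$ by conjugating its coefficients. On $T_l$, condition (7) is exactly (10) for $H=G_l+\bar G_l\in F[y]$. Therefore (7) holds if and only if $G_l\in F[y]$ for every $l$. In that case $G_l(\bar y)=\overline{G_l(y)}$, that is,

$$f_l(\rho_l(x))=\overline{f_l(x)}\qquad(x\in E). \tag{11}$$

*The points of $V$.* Put $\theta=\sum_l\theta_l\ne0$ and $\mu_x=\beta_0/\theta$ for $x\in V$. Then (8) says that $f(x)=z_x\theta$, or equivalently that $f_l(x)=z_x$ for all $l$.

Fix $(z_x)\in\mathbb F_2^V$ and $l$, and write each $x\in V$ as $a_l+b_ly_x$. Since $\rho_l(V)\cap V=\emptyset$, the $k_0$ points $y_x,\bar y_x$ are distinct. By (11), any admissible $G_l$ takes the value $z_x$ at both $y_x$ and $\bar y_x$. Exactly one polynomial over $E$ of degree less than $k_0$ does so. Its conjugate does so as well, so this polynomial lies in $F[y]$. This proves that $f\mapsto(z_x)$ is a bijection.

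*The points of $C$.* For $f\in W$ and $x\in C$, we have $\rho_l(x)\in V$, so (11) gives $f(x)=\sum_l\theta_lz_{\rho_l(x)}$. The $\theta_l$ are independent over $\mathbb F_2$. Hence some $\mathbb F_2$-linear functional is $1$ on $\theta_l$ for $l\in S_x$ and $0$ on the other $\theta_l$. It is nonzero, and representing it by $\mu_x$ through (1) gives (9). ∎

### D. Changing the Multipliers by Shortening

Requiring the message polynomial to vanish on a set $B$ multiplies the multiplier at $x$ by

$$\Pi_B(x)=\prod_{a\in B}(x-a).$$

We show that a small supply of points suffices to give $\Pi_B$ arbitrary nonzero values on $X$. Cheng and Wan [13] used Weil's bound in a similar way for products of linear factors, and the random choice of a small supply follows Erdős and Rényi [14].

The form of Weil's bound that we need is [15, Thm. 5.41]. Let $\psi$ be a multiplicative character of $\mathbb F_q$ of order $e>1$. If $g\in\mathbb F_q[x]$ is monic, is not an $e$-th power, and has $\nu$ distinct roots in its splitting field, then $|\sum_{a\in\mathbb F_q}\psi(g(a))|\le(\nu-1)\sqrt q$.

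**Lemma 4.** *Let $X\subseteq\mathbb F_q^*$ have size $n_0\ge1$, and suppose that $L=3(n_0m+2)\le\sqrt q/8$. There are $L$ disjoint pairs in $\mathbb F_q^*\setminus X$ such that every element of $(\mathbb F_q^*)^X$ equals $(\Pi_B(x))_{x\in X}$ for some set $B$ consisting of one point from each pair.*

*Proof.* Let $\mathcal G=(\mathbb F_q^*)^X$ and $\Omega=\mathbb F_q^*\setminus X$, so that $|\Omega|\ge q/2$. For $a\in\Omega$ and a character $\chi$ of $\mathcal G$, write $\chi(a)$ for the value of $\chi$ at $(x-a)_{x\in X}$.

Fix $\psi$ of order $q-1$. A nontrivial $\chi$ satisfies $\chi(a)=\psi\big(\prod_{x\in X}(x-a)^{e_x}\big)$ with exponents $0\le e_x<q-1$, not all zero. Applying Weil's bound and removing the terms with $a\in X\cup\{0\}$ gives

$$\Big|\sum_{a\in\Omega}\chi(a)\Big|\le(n_0-1)\sqrt q+n_0+1\le n_0\sqrt q\le|\Omega|/4.$$

For independent uniform $a,a'\in\Omega$, it follows that

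$$\mathbb E\Big|\frac{\chi(a)+\chi(a')}2\Big|^2=\frac{1+|\mathbb E\chi(a)|^2}{2}\le\frac{17}{32}<\Big(\frac34\Big)^2.$$

Choose $a_1,a_1',\dots,a_L,a_L'$ independently and uniformly from $\Omega$, and set

$$\Gamma=\sum_{\chi\ne1}\prod_{j=1}^L\Big|\frac{\chi(a_j)+\chi(a_j')}2\Big|.$$

By independence and the Cauchy–Schwarz inequality, $\mathbb E\,\Gamma\le2^{n_0m}(3/4)^L\le1/4$. The probability that two of the chosen points coincide is at most $2L^2/|\Omega|\le1/16$. Hence some choice has distinct points and $\Gamma<1$.

Fix this choice, and form $B$ by picking one point of each pair uniformly and independently. By Fourier inversion on $\mathcal G$, the vector $(\Pi_B(x))_{x\in X}$ takes each value with probability at least $(1-\Gamma)/|\mathcal G|>0$. ∎

### E. Proof of Theorem 1

Let $X$ be the set of Lemma 3. Its size is $n_0=O(rh2^h)=O(Mm^2)$. Thus $L=3(n_0m+2)=O(Mm^3)$, which is at most $\sqrt q/8$ for large $r$. Let $P_0$ be the union of $X$ and the pairs of Lemma 4. Then $|P_0|=n_0+2L\le c_0Mm^3$, and $P_0$ depends on neither the basis nor the multipliers.

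Take a code satisfying (3) and a basis, and let $\mu_x$ be given by Lemma 3. Since $k_0\le n_0$, condition (3) gives

$$0\le k-k_0-L\le n-|P_0|.$$

Choose any $B_1\subseteq P\setminus P_0$ of size $k-k_0-L$. By Lemma 4, there is a set $B_2\subseteq P_0\setminus X$ of size $L$ such that $B=B_1\cup B_2$ satisfies

$$v_x\Pi_B(x)=\mu_x\qquad(x\in X). \tag{12}$$

Since $|B|=k-k_0$, the message polynomials vanishing on $B$ are exactly $u=\Pi_Bf$ with $\deg f<k_0$. By (12), the symbol of such a codeword at $x\in X$ is $\mu_xf(x)$.

Put into $Z$ all digits at $B$, the digits named in (7) and (8), and digit $0$ at each point of $V$ that is not a node. By Lemmas 2 and 3, the codewords vanishing on these positions correspond bijectively to the labelings of the network. Digit $0$ at a node is its label, and digit $0$ at a check is its value.

Given $\mathbf A$, apply Lemma 1 and add to $Z$ digit $0$ of each frozen node and check. Let $J$ and $I$ consist of digit $0$ at the column nodes and at the row checks, respectively. Lemma 1 now gives the required uniqueness and (2).

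The table lists the part of $Z$ that does not depend on $\mathbf A$, together with the positions of the nodes and checks. It has $O(N+n\log n)=O(N)$ bits. The only other computation is that of Lemma 1, and $2^h\le n$. This completes the proof. ∎

## IV. Decoding of Generalized RS Codes

### A. Decoding Time

We consider randomized algorithms on a random-access machine. A decoder may use a table that depends only on the code and the basis. A solver for systems of size at most $M$ may use a table that depends only on $M$, and must return a solution when one exists.

Fix a rate $R\in(0,1)$ and take $s=7$. For each large $r$, let $m=14r$ and

$$M_r=\lfloor2^{2r/5}\rfloor,\qquad n=\Big\lceil\frac{2c_0M_rm^3}{\min\{R,1-R\}}\Big\rceil,\qquad k=\lfloor Rn\rfloor.$$

Choose any evaluation set of size $n$ containing the set $P_0$ for $M_r$, any multipliers and any basis. Call the binary image $\mathscr C_r$. Then (3) holds, $q\le n^{35}$, and $N=\Theta(M_r\log^4M_r)$.

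**Theorem 2.** *For every $\tau\ge1$ and every such sequence $(\mathscr C_r)$, the following statements are equivalent.*

1. *Binary linear systems of size $M$ can be solved in time $M^{\tau+o(1)}$.*
2. *The binary images of every sequence of generalized RS codes with $q=n^{O(1)}$ have ML decoders over the BEC running in time $N^{\tau+o(1)}$.*
3. *The codes $\mathscr C_r$ have ML decoders over the BEC running in time $N^{\tau+o(1)}$.*

*Proof.* Assume statement 1. Once the data depending on $P$ are precomputed, fast multipoint evaluation [16, Ch. 10] encodes with $n(\log n)^{O(1)}$ additions and multiplications by constants in $\mathbb F_q$. Each costs $O(m^2)$ XOR gates, so the binary encoder is an XOR circuit of size $N^{1+o(1)}$. Introduce an unknown for each input and gate, and an equation for each gate and each unerased digit. This system has size $N^{1+o(1)}$, and any solution gives an ML codeword. Hence statement 2 holds.

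Statement 2 clearly implies statement 3.

Assume statement 3, and let $\mathbf A\boldsymbol x=\boldsymbol b$ have size $M$. Take the least admissible $r$ with $M_r\ge M$, so that $M_r=O(M)$ and $N=O(M\log^4M)$. Compute $Z,I,J$ by Theorem 1. Decode the word that is $\boldsymbol 0$ on $Z$, $\boldsymbol b$ on $I$ and erased elsewhere, and return $\boldsymbol c_J$. This solves the system in time $M^{\tau+o(1)}$. ∎

Wiedemann's algorithm [4] gives $\tau=2$. Thus the cubic cost of GE can be lowered to $N^{2+o(1)}$ for all these codes. Any smaller exponent, even for the one sequence $(\mathscr C_r)$, would carry over to all sparse binary systems.

**Example 1.** The codes $\mathscr C_r$ may be images of original RS codes in a polynomial basis. They may also be capacity-achieving. The coding theorem of [1] uses the evaluation points only through the maximum distance separable property, so it applies to random multipliers on our evaluation sets. Theorem 2 holds for every outcome of these multipliers.

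### B. Decoding Latency

We measure latency by the depth of a Boolean circuit with gates of fan-in at most two. Each received digit is given by an erasure flag and a value bit, the latter being $0$ for an erased digit. Let $D(\ell)$ be the least depth of a circuit that takes a solvable binary $\ell\times\ell$ system as input and returns a solution. It is known that $D(\ell)=O(\log^2\ell)$ [5], [6].

**Theorem 3.** *Under the hypotheses of Theorem 1, let $M\ge4$ and $\ell=\lfloor\sqrt M/2\rfloor$. For every code satisfying (3), with any multipliers and in any basis, the least depth $D_{\mathrm{ML}}$ of an ML decoder over the BEC satisfies*

$$D(\ell)-1\le D_{\mathrm{ML}}\le D(N)+O(\log N).$$

*Proof.* For the upper bound, write one equation in the message digits for each position, and set its coefficients to zero if the position is erased. Solve this system, padded to $N\times N$, and re-encode in depth $O(\log N)$.

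For the lower bound, take unknowns $x_j$ and $p_{ij}$ for $1\le i,j\le\ell$. Let $\mathbf A$ be the fixed matrix whose rows are the forms

$$p_{ij}+x_j,\qquad p_{ij},\qquad \sum_{j=1}^{\ell}p_{ij}.$$

Its size is $4\ell^2\le M$, so it is embedded by some sets $Z,I,J$. Given a system $\mathbf Q\boldsymbol x=\boldsymbol b$ of order $\ell$, form a received word as follows.

- The positions in $Z$ are $0$.
- The position of the row $p_{ij}+x_j$ is $0$ if $Q_{ij}=1$, and is erased otherwise.
- The position of the row $p_{ij}$ is $0$ if $Q_{ij}=0$, and is erased otherwise.
- The position of the row $\sum_jp_{ij}$ is $b_i$.
- All other positions are erased.

By (2), the codewords agreeing with this word correspond to the assignments with $p_{ij}=Q_{ij}x_j$ and $\mathbf Q\boldsymbol x=\boldsymbol b$. Each input bit of the decoder is a constant, an entry of $\mathbf Q$ or $\boldsymbol b$, or the negation of an entry. The solution is read from fixed positions in $J$. Hence $D(\ell)\le D_{\mathrm{ML}}+1$. ∎

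**Example 2.** Fix $s\ge7$ and $R\in(0,1)$. For each multiple $m$ of $2s$, take any full-length generalized RS code over $\mathbb F_{2^m}$, with $k/n\to R$. It contains $P_0$ automatically, and for large $m$ it satisfies (3) with $M=\lfloor q^{1/(5s)}\rfloor$. Theorem 3 therefore applies with $\ell=\Theta(q^{1/(10s)})$.

Suppose that these codes had ML decoders of depth $O(\log N)$. Since consecutive values of $\ell$ have bounded ratio, padding gives $D(\ell)=O(\log\ell)$ for all $\ell$. Now let $\mathbf Q$ be the adjacency matrix of a directed acyclic graph on $\ell$ vertices. The unique solution of $(\mathbf I+\mathbf Q)\boldsymbol x=\boldsymbol e_\ell$ has as its first entry the parity of the number of paths from vertex $1$ to vertex $\ell$. Computing this parity is complete for $\oplus\mathrm L$ [17]. Hence $\oplus\mathrm L$ would be contained in non-uniform $\mathrm{NC}^1$.

For comparison, Lagrange interpolation for these codes has depth $O(\log N)$, because logarithm tables turn long products into integer sums. Sorting, and any operation on a bounded number of symbols, also have depth $O(\log N)$. Unless the above inclusion holds, no bounded number of rounds of these operations can replace the change-of-basis step in [1].

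## V. Conclusions

We have proved that, when $m$ is a large multiple of $2s$ with $s\ge7$, a small set of evaluation points makes the binary image of a generalized RS code of sufficient dimension and redundancy contain all sparse linear systems of nearly the same size. This holds for every choice of multipliers and basis. With precomputation allowed, worst-case ML decoding over the BEC then has the time exponent of general sparse linear algebra on suitable evaluation sets. For full-length codes, it needs the depth of general linear algebra in polynomially many unknowns. Three questions remain open: the case of prime $m$, the time exponent for full-length codes, and the cost of decoding only typical erasure patterns below capacity.
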